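# Which Time-Invariant Eligibility Traces Make TD Converge with Probability 1 on All Finite Absorbing Chains?

Claude

*Autonomous unpublished manuscript*

Keywords: reinforcement learning, temporal differences, eligibility traces, positive real functions

## Abstract

Temporal difference (TD) learning passes each prediction error back to earlier states through an eligibility trace. Dayan and Sejnowski (1994) proved convergence with probability one for the exponential trace of TD(λ). This paper determines all the time-invariant traces for which such a theorem holds. The setting is a finite absorbing Markov chain, with rewards of finite variance, Robbins–Monro learning rates, and unprojected updates at the end of each sequence.

Let $h_k$ be the weight of the trace at delay $k$, and $\gamma$ the discount factor. With a lookup table, TD converges to the correct predictions on every such problem if and only if $(1-\gamma\zeta)\sum_k h_k\zeta^k$ converges and has positive real part in the open unit disc. The same is true for all linearly independent representations if and only if, in addition, the Herglotz measure of this function has infinite support. The weights then converge for dependent representations too. For undiscounted TD(λ), the two exact ranges are $-1\le\lambda\le1$ and $-1<\lambda\le1$. We also construct chains with $m$ states on which a negative λ has an asymptotic mean squared error at least $m/36$ times smaller than that of every non-negative, non-increasing trace.

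## 1 Introduction

A TD algorithm has to decide how much of the error observed at one step should be charged to the state visited $k$ steps before. In TD(λ) (Sutton, 1988) the share is $\lambda^k$. Sutton (1988) and Dayan (1992) showed that the expected predictions of this rule converge on absorbing Markov chains. Dayan and Sejnowski (1994) obtained convergence with probability one, for linearly independent state vectors and with a projection that keeps the predictions bounded.

The side conditions of that theorem have since been relaxed. Jaakkola, Jordan and Singh (1994) treated lookup tables without projection. Tsitsiklis and Van Roy (1997) and Bertsekas and Tsitsiklis (1996) allowed fewer features than states. Wang and Zhang (2026) and Xie *et al* (2025) studied dependent features. For stochastic approximation in general, Nguyen *et al* (2026) traded moments of the noise against summability of the learning rates.

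Less is known about the trace itself. A non-negative, non-increasing trace corresponds to an average of multi-step returns, and so inherits their contraction property (Watkins, 1989). Convergence theorems for traces of this sort appear in Bertsekas and Tsitsiklis (1996, section 5.3) and Deb, Gandhi and Bhatnagar (2021). The closest work to ours is that of Daley, Machado and White (2024). They studied general weightings by delay, gave sufficient conditions based on contraction, and showed by example that a trace which does not favour recent states can diverge even with a lookup table. This leaves a wide gap. It contains, for instance, traces that rise to a peak before they decay, a shape long proposed for synapses (see Sutton & Barto, 2018, chapter 15).

This paper closes the gap for finite absorbing chains, with a condition on the trace that is necessary and sufficient for convergence on all problems. No sign, monotonicity or summability is assumed. To our knowledge, no such characterisation has been given before. We also show that, when the correct predictions can be represented, the starting states can be chosen adaptively, and that some of the newly admitted traces can learn much faster than all the monotone ones.

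The condition is one of positive realness. Conditions of this type are familiar in recursive system identification (Ljung, 1977). We reach it by writing the update along one sequence in terms of triangular Toeplitz matrices, as Schapire and Warmuth (1996) did for exponential traces in their worst-case analysis.

## 2 Definition of TD with a General Trace

The prediction problem is specified by:

| | |
|---|---|
| $\mathcal N$ | the non-terminal states of a finite absorbing Markov chain |
| $Q$ | the transition matrix restricted to $\mathcal N$, so that $Q^k\to0$ |
| $\mu$ | the starting distribution on $\mathcal N$ |
| $x_i\in\mathbb R^c$ | the vector representing $i\in\mathcal N$; these are the columns of $X$ |
| $\gamma\in(0,1]$ | the discount factor, fixed throughout |

A *sequence* consists of the states $i_1,\dots,i_m$ visited before absorption and the rewards $r_1,\dots,r_m$ received on leaving them. Given the path of the chain, the rewards are independent, with distributions that depend only on the corresponding transitions and have finite variance. The ideal predictions are

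$$V^*(i)=\mathcal E\Big[\sum_{t=1}^m\gamma^{t-1}r_t\;\Big|\;i_1=i\Big].$$

Dayan and Sejnowski's problem has $\gamma=1$ and only a terminal reward. A weight vector $w$ makes the predictions $X^Tw$, and a *lookup table* is the case $X=I$. All functions of the state, including $x_i$, are taken to be zero at the terminal state $i_{m+1}$.

A *trace* is any real sequence $h=(h_0,h_1,\dots)$. Put

$$z_t=\sum_{k=1}^t h_{t-k}\,x_{i_k},\qquad \delta_t(w)=r_t+\gamma\,w\cdot x_{i_{t+1}}-w\cdot x_{i_t}.$$

After sequence $n=0,1,\dots$, the algorithm TD($h$) sets

$$w_{n+1}=w_n+\alpha_n\sum_{t=1}^m\delta_t(w_n)\,z_t. \tag{1}$$

There is no projection. TD(λ) is the case $h_k=(\gamma\lambda)^k$. The *online* version instead adds $\alpha_n\delta_t(w)z_t$ to the current weights $w$ after every step.

A *standard problem* consists of a chain with rewards as above, a distribution $\mu$ from which every state of $\mathcal N$ is accessible, a representation $X$, an initial vector $w_0$, and deterministic learning rates $\alpha_n\ge0$ with

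$$\sum_n\alpha_n=\infty,\qquad\sum_n\alpha_n^2<\infty. \tag{2}$$

Its sequences are drawn independently.

The trace will enter through the numbers $g_0=h_0$ and $g_k=h_k-\gamma h_{k-1}$, that is, through the power series

$$g(\zeta)=\sum_{k\ge0}g_k\zeta^k=(1-\gamma\zeta)\sum_{k\ge0}h_k\zeta^k .$$

Let $T_m$ be the upper triangular $m\times m$ matrix with $[T_m]_{kt}=g_{t-k}$ for $t\ge k$, and let $S_m=\frac12(T_m+T_m^T)$. Call $h$

- *semidefinite* if $h_0>0$ and every $S_m$ is positive semidefinite;
- *definite* if every $S_m$ is positive definite.

Our main result is the following.

> **Theorem C**
>
> **a)** For any trace $h$, the following are equivalent.
> 1. $h$ is definite.
> 2. On every standard problem with linearly independent $\{x_i\}$, the predictions of (1) converge to $V^*$ with probability 1.
> 3. On every standard problem, the weights of (1) converge with probability 1, and the limit gives the predictions $V^*$ whenever some weight vector does.
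>
> **b)** The predictions of (1) converge to $V^*$ with probability 1 on every standard problem with a lookup table if and only if $h$ is semidefinite.

When $V^*$ can be represented, as it always can in Dayan and Sejnowski's setting, neither the starting distribution nor the trace has to stay fixed.

> **Theorem A** Suppose that $X^Tw^*=V^*$ for some $w^*$. Let $\mathcal H$ be a set of definite traces that is compact under termwise convergence. Before sequence $n$, let its starting state $s_n$, its trace in $\mathcal H$, and $\alpha_n\in[0,1]$ be chosen in any way from the past, possibly at random, subject to $\sum_n\alpha_n^2<\infty$ with probability 1.
>
> Then, with probability 1, $w_n$ converges, and the limiting prediction is correct at every state accessible from a state $s$ for which $\sum_{n:s_n=s}\alpha_n=\infty$.

We will also prove that Theorem A and the sufficiency parts of Theorem C hold for the online version.

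The conditions on $h$ can be checked by classical function theory.

> **Lemma 1** A trace is semidefinite if and only if $g$ converges and has positive real part for $|\zeta|<1$. In that case
> $$g(\zeta)=\int\frac{e^{\mathrm i\theta}+\zeta}{e^{\mathrm i\theta}-\zeta}\,d\nu(\theta)$$
> for a finite positive measure $\nu$ on the circle (the Herglotz measure), and
> $$|g_k|\le2h_0,\qquad |h_k|\le(2k+1)h_0. \tag{3}$$
> The trace is then definite if and only if $\nu$ has infinite support. If $h_0>0$ and $\sum_k|g_k|<\infty$, both properties are equivalent to
> $$\operatorname{Re}g(e^{\mathrm i\theta})\ge0\quad\text{for all }\theta. \tag{4}$$

*Proof.* The theorems of Carathéodory, Toeplitz and Herglotz (Grenander & Szegő, 1958) say that three statements are equivalent: all $S_m$ are positive semidefinite; $g$ converges with $\operatorname{Re}g\ge0$ in the disc; and $g$ has the stated integral form. If $g(0)=h_0>0$, the minimum principle makes $\operatorname{Re}g$ strictly positive.

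Expanding the integral shows that $\nu$ has mass $h_0$ and that $g_k=2\int e^{-\mathrm ik\theta}d\nu$ for $k\ge1$. Together with $h_k=\gamma h_{k-1}+g_k$, this gives (3). It also gives

$$u^*S_mu=\int\Big|\sum_{t=1}^m u_te^{-\mathrm it\theta}\Big|^2d\nu(\theta),\qquad u\in\mathbb C^m .$$

So some $S_m$ is singular exactly when a non-zero polynomial vanishes on the support of $\nu$, that is, when the support is finite.

If $\sum|g_k|<\infty$, then $g$ is continuous on the closed disc, so $\operatorname{Re}g\ge0$ in the disc is equivalent to (4). In that case $\nu$ has the density $\operatorname{Re}g(e^{\mathrm i\theta})/2\pi$ and positive mass, so its support is infinite. ∎

Maximum-norm contraction arguments rely on the inequality $\sum_{k\ge1}|g_k|\le h_0$, which implies (4). For $\gamma=1$ this inequality holds for every non-negative, non-increasing trace, and for no other trace that tends to zero. Condition (4) is much weaker.

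> **Corollary**
> 1. For $\gamma=1$, TD(λ) is definite exactly when $-1<\lambda\le1$, and semidefinite exactly when $-1\le\lambda\le1$. For $\gamma<1$, each property holds exactly when $|\lambda|\le1/\gamma$.
> 2. For $\gamma=1$, the trace $h_k=(k+1)\lambda^k$, produced by two exponential filters in series, is definite for every $\lambda\in[0,1)$.
> 3. For $\gamma=1$, the trace $h_k=\frac12(k+1)(k+2)\lambda^k$, produced by three such filters, is definite for $0\le\lambda\le4/5$. It is not semidefinite for $4/5<\lambda<1$.

*Proof.* For part 1, $g(\zeta)=(1-\gamma\zeta)/(1-\beta\zeta)$ with $\beta=\gamma\lambda$. If $|\beta|>1$, there is a pole in the disc. If $|\beta|<1$, then $\operatorname{Re}g(e^{\mathrm i\theta})$ has the sign of $1+\gamma\beta-(\gamma+\beta)\cos\theta$, whose extreme values $(1\mp\gamma)(1\mp\beta)$ are non-negative. If $\beta=\pm1$, then

$$g(\zeta)=\frac{1+\beta\gamma}2+\frac{1-\beta\gamma}2\cdot\frac{1+\beta\zeta}{1-\beta\zeta}.$$

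Here $\nu$ is a uniform measure of mass $(1+\beta\gamma)/2$ plus at most one atom. Its support is finite only for $\gamma=1$, $\lambda=-1$.

For $l$ filters, $g(\zeta)=(1-\zeta)(1-\lambda\zeta)^{-l}$. Expansion gives $|1-\lambda e^{\mathrm i\theta}|^{2l}\operatorname{Re}g(e^{\mathrm i\theta})=(1-\cos\theta)f_l$, where

$$f_2=1+2\lambda-\lambda^2(1+2\cos\theta)\ \ge\ (1-\lambda)(1+3\lambda),$$

$$4f_3=\lambda(4\lambda\cos\theta-3+\lambda)^2+(1+\lambda)^2(4-5\lambda).$$

For $4/5<\lambda<1$, the square in the last line vanishes at $\cos\theta=(3-\lambda)/(4\lambda)\in(0,1)$. Parts 2 and 3 now follow from (4). ∎

## 3 Convergence Proof

We compute the mean update, establish a stochastic approximation lemma, and then prove sufficiency and necessity in turn. The letter $K$ denotes a finite constant that may change from line to line. The σ-field $\mathcal F_n$ contains everything determined before sequence $n$ is run.

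### 3.1 The mean update

Let $\Phi$ be the $m\times|\mathcal N|$ matrix that reads a function along the sequence, so that $[\Phi u]_t=u(i_t)$. Since $u(i_{m+1})=0$,

$$\sum_{t=k}^m h_{t-k}\,[u(i_t)-\gamma u(i_{t+1})]=\sum_{t=k}^m g_{t-k}\,u(i_t)=[T_m\Phi u]_k .$$

Put $\eta_t=r_t+\gamma V^*(i_{t+1})-V^*(i_t)$. Taking $u=X^Tw-V^*$, we obtain for every trace

$$\sum_{t=1}^m\delta_t(w)z_t=\sum_{t=1}^m\eta_tz_t-X\,\Phi^TT_m\Phi\,(X^Tw-V^*). \tag{5}$$

Now suppose that $h$ is semidefinite. By (3), $|z_t|$ and $\|\Phi^TT_m\Phi\|$ are bounded by polynomials in $m$, and $m$ has a geometric tail. Hence (5) has second moment at most $K(1+|w|^2)$.

Given the history up to the arrival at $i_t$, the vector $z_t$ is known and $\eta_t$ has mean zero. So the mean of (5) is $-XM(X^Tw-V^*)$, where

$$M=\mathcal E[\Phi^TT_m\Phi]=D\sum_{k\ge0}g_kQ^k=D\,g(Q). \tag{6}$$

Here $D$ is diagonal, its entry $d_i$ is the expected number of visits to $i$, and the second equality is the Markov property. The first form of $M$ shows that

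$$\operatorname{Re}\,u^*Mu=\mathcal E[(\Phi u)^*S_m(\Phi u)],\qquad u\in\mathbb C^{\mathcal N}. \tag{7}$$

### 3.2 A stochastic approximation lemma

We use the theorem of Robbins and Siegmund (1971). If non-negative adapted variables satisfy $\mathcal E[Y_{n+1}|\mathcal F_n]\le(1+a_n)Y_n+b_n-c_n$, and $\sum(a_n+b_n)<\infty$ with probability 1, then with probability 1 $Y_n$ converges and $\sum c_n<\infty$. The second half of the next proof adapts the usual limit-point argument for products of projections taken in arbitrary order (*cf* Amemiya & Ando, 1965).

> **Lemma 2** Let $P_1,\dots,P_J$ be the orthogonal projections onto subspaces $L_1,\dots,L_J$ of $\mathbb R^c$. Consider an adapted process
> $$y_{n+1}=y_n+\alpha_n(\xi_n-A_ny_n)+e_n,$$
> where $\alpha_n\ge0$, the matrix $A_n$ and an index $j_n$ are $\mathcal F_n$-measurable, and $\xi_n,e_n$ are $\mathcal F_{n+1}$-measurable. Suppose that $\alpha_n$ and $A_n$ are uniformly bounded, that $\sum\alpha_n^2<\infty$ with probability 1, and that for some $\kappa>0$:
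> 1. the range of $A_n$ lies in $L_{j_n}$, and $y\cdot A_ny\ge\kappa|P_{j_n}y|^2$ for all $y$;
> 2. $\mathcal E[\xi_n|\mathcal F_n]=0$ and $\mathcal E[|\xi_n|^2|\mathcal F_n]\le K(1+|y_n|^2)$;
> 3. $\mathcal E[|e_n|^2|\mathcal F_n]\le K\alpha_n^4(1+|y_n|^2)$.
>
> Then, with probability 1, $y_n$ has a limit $y_\infty$, and $P_jy_\infty=0$ for every $j$ with $\sum_{n:j_n=j}\alpha_n=\infty$.

*Proof.* Expanding the square gives

$$\mathcal E[|y_{n+1}|^2|\mathcal F_n]\le|y_n|^2-2\kappa\alpha_n|P_{j_n}y_n|^2+K\alpha_n^2(1+|y_n|^2). \tag{8}$$

So, with probability 1, $|y_n|$ converges and

$$\sum_n\alpha_n|P_{j_n}y_n|^2<\infty. \tag{9}$$

As $y_n$ is bounded, the martingale $\sum\alpha_n\xi_n$ has finite total conditional variance, and so it converges. Likewise $\sum\mathcal E[|e_n|\,|\mathcal F_n]<\infty$, and so $\sum|e_n|<\infty$. Fix an outcome with all these properties.

Let $\bar y$ be a limit point of $(y_n)$. Choose $\rho>0$ such that $|P_j\bar y|\ge2\rho$ whenever $P_j\bar y\ne0$, and let $\mathcal B$ be the closed ball of radius $\rho$ about $\bar y$. The times at which $y_n\in\mathcal B$ are of two kinds.

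- If $P_{j_n}\bar y=0$, then $\bar y\cdot A_ny_n=0$ by condition 1.
- If $P_{j_n}\bar y\ne0$, then $|P_{j_n}y_n|\ge\rho$. By (9), the learning rates at these times have a finite sum.

Consequently, whenever $y_n,\dots,y_{k-1}$ all lie in $\mathcal B$, the quantity $|\bar y\cdot(y_k-y_n)|$ has a bound that is independent of $k$ and tends to zero with $n$. Since $|y_n|$ converges, there are numbers $\epsilon_n\to0$ such that, for all such $n<k$,

$$|y_k-\bar y|^2-|y_n-\bar y|^2=|y_k|^2-|y_n|^2-2\bar y\cdot(y_k-y_n)\le\epsilon_n .$$

Take $n$ with $|y_n-\bar y|^2+\epsilon_n<\rho^2$. By induction, $y_k\in\mathcal B$ and $|y_k-\bar y|^2\le|y_n-\bar y|^2+\epsilon_n$ for all $k>n$. This bound can be made arbitrarily small by the choice of $n$, so $y_k\to\bar y$. The last assertion follows from (9). ∎

### 3.3 Sufficiency

**Theorem C(a), 1 ⇒ 3 ⇒ 2.** Let $h$ be definite. Every state is visited with positive probability, so (7) gives $u\cdot Mu>0$ for real $u\ne0$.

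Let $L$ be the span of the $x_i$, with orthogonal projection $P$, and put $A=XMX^T$. The range of $A$ lies in $L$, and $y\cdot Ay\ge\kappa|Py|^2$ for some $\kappa>0$. Thus $A$ is invertible on $L$, and there is exactly one $w^*\in w_0+L$ with

$$XM(X^Tw^*-V^*)=0 .$$

The vectors $y_n=w_n-w^*$ remain in $L$. By section 3.1, they satisfy Lemma 2 with one subspace, $A_n=A$ and $e_n=0$. Therefore $w_n\to w^*$ with probability 1.

If $X^Tw'=V^*$ for some $w'$, then $A(w^*-w')=0$. Hence $P(w^*-w')=0$ and $X^Tw^*=V^*$. This proves statement 3. Statement 2 follows from it because independent vectors can represent any predictions.

**Theorem C(b).** Let $h$ be semidefinite. The form (7) can now be degenerate, but we claim that all eigenvalues of $M$ still have positive real parts.

Suppose that $Mu=\omega u$ with $u\ne0$ and $\operatorname{Re}\omega\le0$. By (7), $S_m\Phi u=0$ for every sequence of states that has positive probability. Row $k$ of this equation reads

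$$\sum_{t=k}^m g_{t-k}\,u(i_t)=-\sum_{t=1}^k g_{k-t}\,u(i_t).$$

The right side is determined by $i_1,\dots,i_k$. The left side therefore equals its own conditional expectation given those states. By (6), this expectation is

$$[g(Q)u](i_k)=\omega\,u(i_k)/d_{i_k}.$$

Choose a possible sequence on which $u$ is not identically zero, and let $k$ be the last time at which $u(i_k)\ne0$. The left side is then $h_0u(i_k)$. So $\omega=h_0d_{i_k}>0$, a contradiction.

By Lyapunov's theorem, there is a symmetric positive definite $W$ with $WM+M^TW=I$. Apply Lemma 2 to $y_n=W^{1/2}(w_n-V^*)$ and $A=W^{1/2}MW^{-1/2}$. Since $A+A^T=W^{-1}$, condition 1 holds with the whole space as the only subspace. Hence $w_n\to V^*$ with probability 1.

**Theorem A.** Let $\mathcal N_s$ be the set of non-terminal states accessible from $s$, including $s$, and let $L_s$ be the span of their vectors. Write $M_{s,h}$ for the matrix (6) when the sequence starts at $s$ and uses trace $h$. The range of $XM_{s,h}X^T$ lies in $L_s$.

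For each $s$, choose finitely many possible sequences from $s$ that between them visit all of $\mathcal N_s$. For each of their lengths $m$, the least eigenvalue of $S_m$ is a positive continuous function of $h\in\mathcal H$, and so has a positive lower bound. Keeping only these sequences in (7) gives

$$y\cdot XM_{s,h}X^Ty\ \ge\ \kappa'\sum_{i\in\mathcal N_s}(x_i\cdot y)^2\ \ge\ \kappa|P_sy|^2,$$

with $\kappa',\kappa>0$ independent of $s$ and $h$.

Compactness also bounds $h_0$, so by (3) the moment bounds of section 3.1 are uniform over $\mathcal H$. Lemma 2 now applies with $y_n=w_n-w^*$ and $j_n=s_n$. Its conclusion $P_sy_\infty=0$ says that the limiting predictions are correct on $\mathcal N_s$.

**Online updates.** Let $w^{(1)}=w_n,\dots,w^{(m+1)}=w_{n+1}$ be the online weights during sequence $n$. Put $\Delta=\max_t|w^{(t)}-w_n|$. The total online change differs from that in (1) by

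$$e_n=\alpha_n\sum_t[\delta_t(w^{(t)})-\delta_t(w_n)]\,z_t .$$

By (3), $|z_t|\le Km^2$. So, for a fixed constant $K_0$,

$$\Delta\le K_0\alpha_nm^3\Big(\sum_t|r_t|+|w_n|+\Delta\Big),\qquad |e_n|\le K_0\alpha_nm^3\Delta .$$

Call the sequence *long* if $K_0\alpha_nm^3>1/2$. If it is not long, then

$$|e_n|\le2K_0^2\alpha_n^2m^6\Big(\sum_t|r_t|+|w_n|\Big).$$

By Markov's inequality, sequence $n$ is long with conditional probability at most $K\alpha_n^2$. With probability 1, therefore, only finitely many sequences are long.

For each $n_0$, consider the process that starts from the online weights $w_{n_0}$ and uses the same sequences, traces and learning rates, but omits $e_n$ on long sequences. It satisfies condition 3 of Lemma 2, so the three preceding arguments apply to it, conditionally on $\mathcal F_{n_0}$. With probability 1, the online process coincides with one of these countably many processes from some time on. It therefore satisfies the same conclusions.

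### 3.4 Necessity

If $h_0\le0$, take a single state that terminates at once with zero reward, and a lookup table. Then $w_{n+1}=(1-\alpha_nh_0)w_n$, which does not tend to $V^*=0$ unless $w_0=0$. So assume that $h_0>0$. Every $T_m$ is then invertible.

**Theorem C(a), 2 ⇒ 1.** Suppose that $h$ is not definite. The construction below is related to the theory of matrices that remain stable on multiplication by every positive definite matrix (Ostrowski & Schneider, 1962; Carlson, 1968).

We first find $m$ and a real matrix $U$, with $m$ rows and one or two columns, such that

$$B=U^TT_mU\ \text{ is invertible, and }\ B+B^T\ \text{ is negative semidefinite.} \tag{10}$$

If $u\cdot S_mu<0$ for some $m$ and $u$, take $U=u$.

Otherwise all the $S_m$ are positive semidefinite, and $u\cdot S_pu=0$ for some $p$ and some non-zero $u\in\mathbb R^p$. Let $m=2p-1$. Padding $u$ with zeros gives $p$ translates of it in $\mathbb R^m$, which are linearly independent. Since $S_m$ is Toeplitz, its quadratic form vanishes on each translate, so they all lie in $\mathcal K=\ker S_m$. Thus

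$$\dim T_m\mathcal K\ \ge\ p\ >\ \dim\mathcal K^\perp,$$

and there are $u',u''\in\mathcal K$ with $u'\cdot T_mu''\ne0$. For $U=(u',u'')$, the matrix $B$ is a non-zero antisymmetric $2\times2$ matrix, so (10) holds.

Next let $R$ be the orthogonal projection onto the orthogonal complement of the range of $T_mU$, and put

$$G=UU^T+R .$$

If $v\cdot Gv=0$, then $v=T_mUq$ for some $q$, and $0=U^Tv=Bq$. So $v=0$, and $G$ is positive definite. Moreover $GT_mU=UB$.

Take the deterministic chain $1\to2\to\dots\to m\to$ termination, started at 1, with zero rewards. Represent its states by the columns of $X=G^{1/2}$, which are linearly independent. Here $\Phi=I$ and $V^*=0$. By (5), the predictions $v_n=X^Tw_n$ obey

$$v_{n+1}=(I-\alpha_nGT_m)v_n .$$

If $v_0=Uq_0$ with $q_0\ne0$, then $v_n=Uq_n$, where $q_{n+1}=(I-\alpha_nB)q_n$. By (10), $|q_{n+1}|\ge|q_n|$ and $U$ has full column rank. So $v_n$ does not tend to $V^*$, and statement 2 fails.

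This failure occurs for every choice of learning rates. By linearity, it occurs for all initial weights outside a proper subspace.

**Theorem C(b).** Suppose that $h$ is not semidefinite. By Lemma 1 and the minimum principle, there are two cases.

*Case 1: the radius of convergence of $g$ is less than 1.* Then $\sum_k\rho^k|h_k|=\infty$ for some $\rho\in(0,1)$. Take one state that returns to itself with probability $\rho$. Let the terminal reward be $\pm1$ with equal probability and the other rewards be zero, so that $V^*=0$.

Put $H_t=h_0+\dots+h_{t-1}$. Since $|h_k|\le|H_{k+1}|+|H_k|$, we have $\mathcal E|H_m|=\infty$. Given $w_n$ and $m$, the new weight is a fixed number plus $\pm\alpha_nH_m$. With $\alpha_n=1/(n+2)$, this gives

$$\Pr(|w_{n+1}|\ge1\mid\mathcal F_n)\ \ge\ \tfrac12\Pr(|H_m|\ge n+2).$$

The right side is not summable. By Lévy's conditional Borel–Cantelli lemma, $|w_n|\ge1$ infinitely often with probability 1.

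*Case 2: $g$ converges in the disc, and $\operatorname{Re}g(\zeta)<0$ at some point of it.* By continuity, we may take $\zeta=\rho e^{2\pi\mathrm ij/N}$, with $0<\rho<1$ and integers $j,N$. Arrange $N$ states in a ring, with a uniform start and zero rewards. At each step the chain advances with probability $\rho$ and otherwise terminates. Thus $Q=\rho C$ for a cyclic permutation matrix $C$, and $D=dI$ with $d>0$.

The weights obey $w_{n+1}=(I-\alpha_nM_n)w_n$, where the $M_n$ are independent copies of $\Phi^TT_m\Phi$. As $g_k$ grows subexponentially, $\Lambda^2=\mathcal E\|M_n\|^2$ is finite, and (6) remains valid: $M=d\,g(\rho C)$. So there is a unit vector $f\in\mathbb C^N$ with $f^*M=\omega f^*$, where $\omega=d\,g(\zeta)$ has negative real part.

Choose a real unit vector $w_0$ with $f^*w_0\ne0$, and take $\alpha_n=a/(n+1)$ with $0<a\Lambda\le1/4$. By Minkowski's inequality,

$$\mathcal E|w_n|^2\le\prod_{k<n}(1+\alpha_k\Lambda)^2\le2\sqrt{n+1}.$$

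Let $\pi_n=\prod_{k<n}(1-\alpha_k\omega)$. Then $|\pi_n|\ge1$ and $|\pi_n|\to\infty$. The variables $Z_n=f^*w_n/\pi_n$ form a martingale, with

$$\sum_n\mathcal E|Z_{n+1}-Z_n|^2\le\sum_n\alpha_n^2\Lambda^2\,\mathcal E|w_n|^2\le6a^2\Lambda^2 .$$

So $Z_n$ converges with probability 1. By Chebyshev's inequality, its limit is zero with probability at most $6a^2\Lambda^2/|f^*w_0|^2$. Whenever the limit is not zero, $|w_n|\to\infty$. For small $a$, the weights therefore diverge with probability as close to 1 as we wish.

This completes the proofs of Theorems C and A. ∎

## 4 Rate of Convergence

Dayan and Sejnowski found errors of order $n^{-b/2}$ for learning rates $\alpha_n=a(n+1)^{-b}$. The same order holds in mean square for (1) under either sufficient condition of Theorem C. In both proofs $Py_n=y_n$, so (8) gives

$$\mathcal E|y_{n+1}|^2\le(1-2\kappa\alpha_n+K\alpha_n^2)\,\mathcal E|y_n|^2+K\alpha_n^2 .$$

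Induction yields $\mathcal E|y_n|^2=O(n^{-b})$ for $1/2<b<1$, and also for $b=1$ if $2\kappa a>1$.

The constant in this rate depends on the trace. The next theorem shows that it can be improved by an unbounded factor by leaving the monotone traces.

> **Theorem R** Let $\gamma=1$, and let $m\ge100$ be even. There is a chain with $m$ non-terminal states, and a single feature that represents $V^*$ exactly with weight $w^*$, for which (1) has the following properties.
> 1. For some $\lambda\in(-1,0)$ and some learning rates satisfying (2), TD(λ) has $\mathcal E(w_n-w^*)^2\le1/n$ for every $w_0$ and all $n\ge1$.
> 2. For every non-zero, non-negative, non-increasing trace, every deterministic sequence of learning rates, and every $w_0\ne w^*$,
> $$\liminf_{n\to\infty}\ n\,\mathcal E(w_n-w^*)^2\ \ge\ m/36 .$$

Part 2 includes all $\lambda\in[0,1]$, all multi-step methods, and their averages.

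*Proof.* Use the chain $1\to\dots\to m\to$ termination, started at 1. Put $\epsilon=m^{-1/2}\le1/10$ and $x_t=1+\epsilon(-1)^t$, with $x_{m+1}=0$. Give $r_t$ mean $w^*(x_t-x_{t+1})$ and variance 1, so that $V^*(t)=w^*x_t$.

The error $y_n=w_n-w^*$ obeys $y_{n+1}=(1-\alpha_nA)y_n+\alpha_n\xi_n$. The $\xi_n$ are independent with mean zero and variance $\Gamma$, and

$$A=\sum_tz_t(x_t-x_{t+1}),\qquad\Gamma=\sum_tz_t^2 .$$

For a definite trace, $A>0$. Put $\sigma^2=\Gamma/A^2$.

With $\alpha_n=1/(A(n+1))$, the error $y_n$ is the average of $n$ terms $\xi_k/A$, so $\mathcal Ey_n^2=\sigma^2/n$. For general deterministic rates, $y_n=\pi_ny_0+\sum_{k<n}c_{nk}\xi_k$, where $\pi_n=\prod_{k<n}(1-\alpha_kA)$ and $A\sum_kc_{nk}=1-\pi_n$. By the Cauchy–Schwarz inequality,

$$\mathcal Ey_n^2\ \ge\ \pi_n^2y_0^2+(1-\pi_n)^2\frac{\sigma^2}n\ \ge\ \Big(\frac1{y_0^2}+\frac n{\sigma^2}\Big)^{-1}.$$

Hence $\liminf n\,\mathcal Ey_n^2\ge\sigma^2$, and it remains to estimate $\sigma^2$.

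Write $H_t=\sum_{k<t}h_k$ and $J_t=\sum_{k<t}(-1)^kh_k$. Then

$$z_t=H_t+\epsilon(-1)^tJ_t,\qquad A=2\epsilon\sum_{t=1}^m(-1)^tH_t+2\epsilon^2\sum_{t=1}^mJ_t+(1-\epsilon)z_m. \tag{11}$$

For $\lambda=-1$, we have $J_t=t$, while $H_t$ is 1 for odd $t$ and 0 for even $t$. So (11) gives $A=\epsilon^2m^2=m$. Also $|z_t|\le\sqrt m$, with strict inequality at $t=1$, so $\Gamma<m^2$ and $\sigma^2<1$. By continuity, $\sigma^2<1$ for λ slightly greater than $-1$. This proves part 1.

A trace as in part 2 is definite by Lemma 1. Rescaling it leaves $\sigma^2$ unchanged, so take $h_0=1$. Monotonicity gives

$$0\le J_t\le1\le H_t,\qquad H_t\ge\frac tmH_m,\qquad\sum_{t=1}^m(-1)^tH_t=h_1+h_3+\dots+h_{m-1}\le\tfrac12H_m .$$

By (11), $A\le\epsilon H_m+2+(1-\epsilon^2)H_m\le3.1H_m$. Also $z_t\ge(1-\epsilon)H_t$, so $\Gamma\ge0.81\,H_m^2\,m/3$. Therefore $\sigma^2\ge0.27m/9.61>m/36$. ∎

## 5 Discussion

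Theorem C shows that convergence of TD on all finite absorbing chains is a matter of phase. The trace and the temporal difference together act as a filter $g$, and this filter must not turn any frequency through more than a right angle. Favouring recent states is one way to ensure this, but two exponential filters in series also do so, however late their peak. A pure delay always fails, since $h_0$ must be positive. General linear representations cost very little: the only traces that are always safe for lookup tables and not for other representations are those whose Herglotz measure has finite support, such as undiscounted TD($-1$).

We kept to finite variances and the learning rates (2), but the criterion is not tied to them. Nguyen *et al* (2026, theorem 2.1) prove convergence with probability one for a stable linear mean update under the following conditions: for some $p>1$, the noise is a martingale difference with conditional $p$th moment at most $K(1+|y_n|^p)$, and the learning rates are non-increasing with $\sum\alpha_n=\infty$ and $\sum\alpha_n^p<\infty$. When the rewards have finite $p$th moments, the arguments of sections 3.1 and 3.3 verify the hypotheses on the mean and the noise. So the sufficiency parts of Theorem C hold for (1) in that setting too.

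The results have limits. Necessity means that a trace which violates the condition fails on some problem; it may still work on a particular one. Necessity is proved for updates at the end of each sequence. Theorem R concerns a constructed family of problems and does not show that negative λ is usually better. Finally, our traces depend only on delay, so replacing traces and state-dependent λ lie outside the characterisation.

## References

[1] Amemiya, I & Ando, T (1965). Convergence of random products of contractions in Hilbert space. *Acta Scientiarum Mathematicarum (Szeged)*, **26**, pp 239-244.

[2] Bertsekas, DP & Tsitsiklis, JN (1996). *Neuro-Dynamic Programming.* Belmont, MA: Athena Scientific.

[3] Carlson, D (1968). A new criterion for H-stability of complex matrices. *Linear Algebra and its Applications*, **1**, pp 59-64.

[4] Daley, B, Machado, MC & White, M (2024). Demystifying the recency heuristic in temporal-difference learning. *Reinforcement Learning Conference.*

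[5] Dayan, P (1992). The convergence of TD(λ) for general λ. *Machine Learning*, **8**, pp 341-362.

[6] Dayan, P & Sejnowski, TJ (1994). TD(λ) converges with probability 1. *Machine Learning*, **14**, pp 295-301.

[7] Deb, R, Gandhi, M & Bhatnagar, S (2021). Schedule based temporal difference algorithms. arXiv:2111.11768.

[8] Grenander, U & Szegő, G (1958). *Toeplitz Forms and Their Applications.* Berkeley, CA: University of California Press.

[9] Jaakkola, T, Jordan, MI & Singh, SP (1994). On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, **6**, pp 1185-1201.

[10] Ljung, L (1977). On positive real transfer functions and the convergence of some recursive schemes. *IEEE Transactions on Automatic Control*, **22**, pp 539-551.

[11] Nguyen, HH, Nguyen, Q, Nguyen, AD & Maguluri, ST (2026). Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.

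[12] Ostrowski, A & Schneider, H (1962). Some theorems on the inertia of general matrices. *Journal of Mathematical Analysis and Applications*, **4**, pp 72-84.

[13] Robbins, H & Siegmund, D (1971). A convergence theorem for non negative almost supermartingales and some applications. In JS Rustagi, editor, *Optimizing Methods in Statistics*, pp 233-257. New York: Academic Press.

[14] Schapire, RE & Warmuth, MK (1996). On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*, **22**, pp 95-121.

[15] Sutton, RS (1988). Learning to predict by the methods of temporal differences. *Machine Learning*, **3**, pp 9-44.

[16] Sutton, RS & Barto, AG (2018). *Reinforcement Learning: An Introduction*, second edition. Cambridge, MA: MIT Press.

[17] Tsitsiklis, JN & Van Roy, B (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, **42**, pp 674-690.

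[18] Wang, J & Zhang, S (2026). Almost sure convergence of linear temporal difference learning with arbitrary features. *Journal of Machine Learning Research*, **27**. arXiv:2409.12135.

[19] Watkins, CJCH (1989). *Learning from Delayed Rewards.* PhD Thesis, University of Cambridge, England.

[20] Xie, Z, Liu, X, Chandra, R & Zhang, S (2025). Finite sample analysis of linear temporal difference learning with arbitrary features. arXiv:2505.21391.
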